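\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Fast Schulze Winners After Each Single Withdrawal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the Schulze voting method, the withdrawal of a losing candidate can change the winner. Given the matrix of pairwise margins among $m$ candidates, an algorithm of Arora, Eppstein and Huynh finds the winner of one election in expected time $O(m^2\log m)$, so trying every single withdrawal takes expected time $O(m^3\log m)$. We find the winners of all $m$ of these elections in deterministic total time $O(m^2\log m)$, with equal margins put into any fixed tiebreak order. In contrast, listing all tied winners after each withdrawal, or ranking the candidates after each withdrawal, is at least as hard as detecting a triangle in a dense graph.
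\end{abstract}

\section{Introduction}

A losing candidate in an election is a \emph{spoiler} if the winner would have been different had that candidate not run. Ranked ballots make it possible to look for spoilers after the vote, by striking one name from every ballot and counting again. The Schulze method~\cite{Sch03,Sch11} is a widely used rule for ranked ballots that resists several kinds of spoiler. For instance, a candidate who wins every head-to-head contest remains the winner whoever else withdraws. When the head-to-head results contain cycles, however, spoilers can still occur.

The method works on a complete directed graph whose $m$ vertices are the candidates and whose edge weights are the head-to-head margins. The strength of a path is the weight of its lightest edge, and one candidate beats another if the strongest path from the first to the second is stronger than the strongest path back. A winner is a candidate whom nobody beats. Sornat, Vassilevska Williams and Xu~\cite{SVX} showed how to find the winners from this graph in expected time $O(m^2\log^4 m)$. Arora, Eppstein and Huynh~\cite{AEH} reduced the expected time for finding one winner to $O(m^2\log m)$, with a version of quickselect~\cite{Hoa} that compares a random pivot to all candidates by two graph searches. To explain why these searches cannot ignore the candidates already eliminated, they gave a four-candidate election in which deleting the last-placed candidate changes the winner~\cite[Example~2]{AEH}.

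Their example suggests a question. How quickly can we find all the candidates whose withdrawal changes the winner, and the new winner in each case? A withdrawal leaves the other margins as they were, so the task is to find the winner of $G-v$ for every vertex $v$ of the graph $G$. These elections overlap almost completely, but their outcomes need not. If the $m$ heaviest edges form a Hamiltonian cycle, then each withdrawal elects the next candidate on the cycle, and all $m$ winners are different.

We know of no earlier treatment of this problem. Repeating the quickselect algorithm solves it in expected time $O(m^3\log m)$, and repeating even an optimal algorithm for a single election would take cubic time. Work on the control of Schulze elections by adding or deleting candidates~\cite{PX,MS,MNNRS} asks a different question: whether a desired outcome can be arranged in polynomial time when the number of changes is part of the input. The closest algorithmic results concern strong connectivity. Georgiadis, Italiano and Parotsidis~\cite{GIP} describe the strong components of all the graphs $G-v$ in linear time, for one unweighted graph $G$. The Schulze winner depends on these components at every weight threshold. Georgiadis, Hansen, Italiano, Krinninger and Parotsidis~\cite{GHIKP} can maintain them as edges are deleted, but on a complete graph their time bound is again $O(m^3\log m)$.

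Our main result (\cref{thm:main}) is a deterministic algorithm that finds the winners of all $m$ graphs $G-v$ in total time $O(m^2\log m)$, the time that quickselect spends on one of them. Equal margins may be put into any fixed order, such as the random order proposed in~\cite{AEH}. Each reported candidate is then the unique winner under that order, and is also a winner for the original margins. With no tiebreaking at all, we can decide in the same time whether one designated candidate wins alone, shares the win, or loses after each withdrawal (\cref{thm:designated}).

The algorithm runs a form of quickselect in each of the $m$ elections, but the elections draw their pivots from a common hierarchy, and the work for a pivot is done once for all of them. We cannot afford to compare a pivot with every candidate in every election. We show that two restricted kinds of comparison suffice to locate a better pivot, and that both can be made for all withdrawals together. Some restriction of this sort appears to be needed. In \cref{sec:barriers} we reduce triangle detection to each of three extensions of the problem: listing all tied winners after each withdrawal, ranking the candidates after each withdrawal, and finding the winners after $m$ specified double withdrawals.

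Our time bound is within a logarithmic factor of the size of the matrix of margins. If the input instead consists of $n$ ballots, this matrix needs to be tabulated only once, and the direct way of doing so takes time $O(nm^2)$. Thus, when there are at least $\log m$ voters, the search for spoilers costs asymptotically no more than that tabulation.

\section{Preliminaries}

\subsection{The Schulze method}

Let $M$ be a set of $m\ge 3$ candidates, and let $G$ be a complete directed graph on $M$ with weighted edges. In the \emph{weighted majority graph} of an election, the weight of $xy$ is the number of voters preferring $x$ to $y$ minus the number preferring $y$ to $x$. Our algorithms only compare weights, at unit cost, and do not need them to be antisymmetric. We write $G[U]$ for the subgraph induced by $U$, and $U-c$ for $U\setminus\{c\}$.

\begin{definition}
Let $H$ be an induced subgraph of $G$. For distinct vertices $x$ and $y$, let $B_H(x,y)$ be the maximum, over paths from $x$ to $y$ in $H$, of the minimum weight on the path. We say that $x$ \emph{beats} $y$ in $H$ if $B_H(x,y)>B_H(y,x)$. A \emph{winner} of $H$ is a vertex that no vertex beats.
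\end{definition}

\begin{lemma}[Schulze~\cite{Sch11}; see {\cite[Lemmas 1 and 2]{AEH}}]
\label{lem:schulze}
Beating is a strict partial order, called the Schulze order. If the edge weights are distinct, then one vertex beats all others.
\end{lemma}

A \emph{tiebreak order} is a linear order of the edges of $G$ in which heavier edges precede lighter ones. Replacing the weights by distinct weights in this order preserves every strict inequality between path strengths, in every induced subgraph. Therefore, the winner under a tiebreak order is a winner for the original weights.

\subsection{Times and strong components}

It is convenient to imagine the edges arriving one weight at a time, heaviest first. After sorting, in time $O(m^2\log m)$, we give the edges of the $t$th largest weight the \emph{time} $\tau(e)=t$. Edges of equal weight have equal times unless a tiebreak order has been applied. Subgraphs inherit these times. Our auxiliary graphs may also have missing edges and edges of time zero; in them, we discard loops and keep only the earliest of any parallel edges.

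\begin{definition}
For a graph $H$ with edge times and an integer $t\ge0$, let $H_t$ be the spanning subgraph formed by the edges of time at most $t$. Let $d_H(x,y)$ be the least $t\ge 0$ such that $x$ reaches $y$ in $H_t$, or $\infty$ if there is none. For a set $Z$, let $d_H(Z,y)=\min_{z\in Z}d_H(z,y)$, which is $\infty$ if $Z$ is empty. A \emph{cluster} of $H$ is the vertex set of a strong component of some $H_t$. A \emph{source component} of a directed graph is the vertex set of a strong component that no edge enters.
\end{definition}

In these terms, $x$ beats $y$ in an induced subgraph $H$ of $G$ exactly when $d_H(x,y)<d_H(y,x)$. If $H$ is any graph with $k$ vertices, the dense version of Dijkstra's algorithm computes $d_H(s,y)$ for one $s$ and all $y$ in deterministic time $O(k^2)$; see~\cite[Algorithm~2]{AEH}. Its parent pointers form a tree in which the path from $s$ to each reachable vertex $y$ lies in $H_{d_H(s,y)}$. We call this a \emph{Dijkstra tree}. The same holds for paths to one destination.

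Any two clusters are nested or disjoint. For $G[U]$ they form a tree with root $U$, with the singletons as leaves, and with fewer than $2|U|$ nodes.

\begin{lemma}[Tarjan~\cite{Tar}]
\label{lem:tarjan}
For a graph $H$ with $k$ vertices, the inclusion forest of its clusters, and the time at which each cluster forms, can be computed deterministically in time $O(k^2\log k)$.
\end{lemma}

To apply Tarjan's algorithm to our graphs, give missing edges infinite time, break ties arbitrarily, and afterwards merge adjacent tree nodes that form at the same time. In $O(k^2)$ further time we obtain, for all pairs $x,y$, the first time $\sigma_H(x,y)$ at which they are strongly connected.

The next lemma is not new in substance. It restates Schulze's description of his method by repeatedly dropping weak edges~\cite{Sch03}, which is formalized in~\cite{FGN}; its second part is the rule used in~\cite[Algorithm~1]{SVX}.

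\begin{lemma}
\label{lem:chain}
Let $H$ be an induced subgraph of $G$ with distinct edge times, let $x$ be its winner, and let $W_t$ be the set of vertices that reach $x$ in $H_t$. Then $W_t$ is a source component of $H_t$, and $x$ is the winner of $H[W_t]$. If $W_t\ne W_{t-1}$, then the edge of time $t$ has its head in $W_{t-1}$.
\end{lemma}

\begin{proof}
No edge of $H_t$ enters $W_t$, so any path of $H_t$ that ends in $W_t$ lies within it. By \cref{lem:schulze}, each $y\in W_t-x$ has $d_H(x,y)<d_H(y,x)\le t$. Hence $W_t$ is strongly connected in $H_t$, and both of these values are unchanged in $H[W_t]$. If $W_t\ne W_{t-1}$, some edge of $H_t$ enters $W_{t-1}$, although no edge of $H_{t-1}$ does.
\end{proof}

\begin{corollary}
\label{cor:clusters}
If the edge times are distinct, the winners of $G[K]$ for all clusters $K$ of $G[U]$ can be found in time $O(|U|^2\log|U|)$.
\end{corollary}

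\begin{proof}
Suppose that $K$ forms at time $t>0$. By \cref{lem:chain}, applied to $G[K]$, its winner is the winner of the child cluster that contains the head of the edge of time $t$. Process the tree of \cref{lem:tarjan} from the leaves upward.
\end{proof}

\section{The algorithm and its analysis}

By \cref{lem:chain}, the winner of $G-v$ lies in a nested sequence of source components of the graphs $G_t-v$. We follow this sequence backward in time. Given a pivot in one of these components, we compute the time at which the pivot joined, and choose a new pivot from the component as it was just before that time. We stop on reaching a component whose winner is already known from \cref{cor:clusters}. Equal edge times are allowed except in \cref{sec:main}.

\subsection{Subroutines}

We first solve some path problems for all choices of a deleted vertex at once. The starting point is the standard residual graph of a single path with unit vertex capacities, to which we apply \cref{lem:tarjan}.

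\begin{lemma}
\label{lem:path}
Let $H$ have $k$ vertices, and let $a=v_0,v_1,\dots,v_r=c$ be a simple path in $H$ whose edges have time zero. In time $O(k^2\log k)$ we can compute $D_i=d_{H-v_i}(a,c)$ for all $0<i<r$, together with the value
\begin{equation}
\label{eq:path}
\max\bigl\{\tau(v_iy),\ \min\{D_i,\ d_{H-v_i}(y,c)\}\bigr\}
\end{equation}
for every edge $v_iy$ with $0<i<r$.
\end{lemma}

\begin{proof}
Edges entering $a$ or leaving $c$ affect neither $D_i$ nor the minimum in \eqref{eq:path}, so we omit them from the following construction. Form a graph $A$ by replacing the vertices of the path with new vertices $g_0,\dots,g_{r-1}$. An edge that left $v_j$ now leaves $g_j$, and an edge that entered $v_j$ now enters $g_{j-1}$, with its time unchanged. Add an edge of time zero from $g_j$ to $g_{j-1}$ for each $0<j<r$.

Call a walk of $H$ a \emph{detour} if none of its interior vertices is on the given path. Vertex $a$ reaches $c$ in $H_t-v_i$ if and only if $H_t$ has a detour from some $v_j$ to some $v_\ell$ with $j<i<\ell$. Such a detour corresponds in $A_t$ to a walk from $g_j$ to $g_{\ell-1}$, where $j\le i-1$ and $\ell-1\ge i$. The added edges allow any decrease in the index and no increase. Therefore $g_{i-1}$ reaches $g_i$ in $A_t$ if and only if there is such a detour, and $D_i=\sigma_A(g_{i-1},g_i)$.

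If $y=v_j$, the minimum in \eqref{eq:path} is $D_i$ for $j<i$ and zero for $j>i$. Now let $y$ be off the path, and let $\tau(v_iy)\le t<D_i$. Because $t<D_i$, no $v_j$ with $j<i$ reaches $c$ in $H_t-v_i$, and no $g_j$ with $j<i$ reaches $g_i$ in $A_t$. Thus $y$ reaches $c$ in $H_t-v_i$ if and only if $H_t$ has a detour from $y$ to some $v_\ell$ with $\ell>i$, and this holds if and only if $y$ reaches $g_i$ in $A_t$. Since $A_t$ contains the edge $g_iy$, the last condition is equivalent to $\sigma_A(g_i,y)\le t$. So we may replace $d_{H-v_i}(y,c)$ by $\sigma_A(g_i,y)$ in \eqref{eq:path}. One application of \cref{lem:tarjan} supplies all the required values.
\end{proof}

\begin{corollary}
\label{cor:pair}
For two vertices $a\ne c$ of a graph $H$ with $k$ vertices, we can compute $d_{H-v}(a,c)$ for all $v\notin\{a,c\}$ in time $O(k^2\log k)$.
\end{corollary}

\begin{proof}
Let $t=d_H(a,c)$, which we may assume is finite, and take a simple path from $a$ to $c$ in $H_t$. For $v$ off this path the answer is $t$. Changing the times on the path to zero leaves $H_{t'}$ unchanged for all $t'\ge t$. After this change, \cref{lem:path} gives the remaining answers as $\max\{t,D_i\}$.
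\end{proof}

The next two lemmas provide our two kinds of comparison with a pivot $c$. In the first, the candidate being compared must already have received an edge from the withdrawn candidate.

\begin{lemma}
\label{lem:first}
Let $c$ be a vertex of a complete directed graph $H$ with $k$ vertices. In time $O(k^2\log k)$ we can compute, for all edges $vy$ with $v\ne c$,
\[
F(v,y)=\max\{\tau(vy),\ d_{H-v}(y,c)\}.
\]
\end{lemma}

\begin{proof}
Let $S$ be a Dijkstra tree of paths to $c$, rooted at $c$, and let $\rho(y)=d_H(y,c)$. Form $H'$ by giving each edge of $S$ time zero, and each other edge $uw$ the time $\tau'(uw)=\max\{\tau(uw),\rho(w)\}$. Any path to $c$ in $H_t$ is also in $H'_t$, since all of its vertices have $\rho\le t$. Conversely, consider a path in $H'_t$ that starts at a vertex with $\rho\le t$. By induction along the path, all of its vertices have $\rho\le t$ and all of its edges belong to $H_t$. Thus $d_{H-v}(y,c)=\max\{\rho(y),d_{H'-v}(y,c)\}$. Writing $F'$ for the analogue of $F$ in $H'$, we obtain
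\[
F(v,y)=\max\{\tau(vy),\ \rho(y),\ F'(v,y)\},
\]
and it remains to compute $F'$.

We use a centroid decomposition of the forest $S-c$. Its initial \emph{pieces} are the trees of this forest. From each piece $X$ we remove a centroid $z$, a vertex that leaves subtrees of at most $|X|/2$ vertices, and these subtrees become pieces in turn. For each piece $X$, form $H^X$ from $H'$ by contracting all vertices outside $X$ into one vertex $\bot$. For distinct $v,y\in X$, compute the following estimates of $F'(v,y)$.
\begin{itemize}
\item If $v=z$, the estimate is $\max\{\tau'(vy),d_{H^X-v}(y,\bot)\}$. One run of Dijkstra's algorithm gives all of these.
\item If $v$ is a proper ancestor of $z$, the estimate is
\[
\max\bigl\{\tau'(vy),\ \min\{d_{H^X-v}(z,\bot),\ d_{H^X-v}(y,\bot)\}\bigr\}.
\]
\cref{lem:path}, applied to the tree path from $z$ to $\bot$, gives all of these.
\end{itemize}
We also count $\tau'(vy)$ as an estimate for every edge $vy$. No estimate exceeds $F'(v,y)$, because a path from $X$ to $c$ must leave $X$.

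We claim that the largest estimate equals $F'(v,y)$. Suppose that $F'(v,y)>\tau'(vy)$, set $t=F'(v,y)-1$, and let $Y$ be the set of vertices that $y$ reaches in $H'_t-v$. Then $c\notin Y$. Because tree edges have time zero, the parent of each vertex of $Y$ is in $Y\cup\{v\}$. It follows that $Y\cup\{v\}$ is a connected subtree of $S-c$ whose top vertex is $v$. Let $X$ be the smallest piece containing this subtree. Its centroid $z$ is either $v$ or a member of $Y$. No member of $Y$ reaches $\bot$ in $H^X_t-v$, so in either case the estimate from $X$ exceeds $t$. This proves the claim.

Constructing $H^X$ takes time $O(k|X|)$, and its estimates take time $O(|X|^2\log k)$. The pieces at depth $j$ are disjoint and have size at most $k/2^j$, so the total time is $O(k^2\log k)$.
\end{proof}

In the second kind of comparison, each candidate must reach the pivot before a deadline that does not depend on the withdrawal. We ask only for the latest deadline that is met.

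\begin{lemma}
\label{lem:deadline}
Let $c$ be a vertex of a complete directed graph $H$ with $k$ vertices, and let each $q\ne c$ have a positive integer deadline $t_q$. In time $O(k^2\log k)$ we can compute, for all $v\ne c$,
\[
f(v)=\max\bigl(\{0\}\cup\{t_q : q\notin\{v,c\},\ d_{H-v}(q,c)<t_q\}\bigr).
\]
\end{lemma}

\begin{proof}
Among the vertices $q\ne c$ with $d_H(q,c)<t_q$, let $v_0$ have the largest deadline, $t^*$. If there is no such vertex then $f$ is zero everywhere. Otherwise fix a simple path $P$ from $v_0$ to $c$ in $H_{t^*-1}$. Use \cref{cor:pair} to find the vertices $v\notin\{v_0,c\}$ with $d_{H-v}(v_0,c)\ge t^*$. They lie on $P$; call them $v_1,\dots,v_r$ in order along it. Every vertex $v\ne c$ other than $v_0,\dots,v_r$ has $f(v)=t^*$.

Define $\delta_i(z)=\min\{t^*,d_{H-v_i}(z,c)\}$, with $\delta_i(v_i)=t^*$. Then $f(v_i)$ is the largest deadline satisfying $\delta_i(q)<t_q\le t^*$, or zero. For $i<j$, a path to $c$ in $H_{t^*-1}-v_j$ cannot contain $v_i$, as otherwise $v_0$ could follow $P$ to $v_i$ and continue to $c$ without using $v_j$. Hence
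\[
\delta_i(z)\le\delta_j(z)\quad\text{and}\quad f(v_i)\ge f(v_j)\qquad\text{for all $i<j$ and all $z$.}
\]

We compute the values $f(v_i)$ recursively. A call receives an interval $I$ of indices and bounds $0\le\alpha\le\beta\le t^*$ such that $\alpha\le f(v_i)\le\beta$ for all $i\in I$. It also receives a labeling of the vertices as good, bad, or open. Good vertices must have $\delta_i\le\alpha$ for all $i\in I$, and bad vertices must have $\delta_i\ge\beta$ for all $i\in I$. Initially $\alpha=0$, $\beta=t^*$, vertex $c$ is good, and all others are open. If $\alpha=\beta$ the answers are known and the labels are not needed.

Otherwise let $i$ be the median of $I$. For $\alpha\le t<\beta$, an open vertex $z$ has $\delta_i(z)\le t$ if and only if $H_t-v_i$ has a path from $z$ through open vertices to a good vertex. Indeed, in that graph every good vertex reaches $c$, and no bad vertex does. By contracting the good vertices, deleting the bad ones and $v_i$, and running Dijkstra's algorithm, we can therefore compute
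\[
\hat\delta(z)=\min\{\beta,\max\{\alpha,\delta_i(z)\}\}
\]
for every $z$. Then $f(v_i)$ is the largest deadline satisfying $\hat\delta(q)<t_q\le\beta$, or $\alpha$ if there is none. Call this value $\gamma$. For the indices below $i$, recurse with bounds $\gamma,\beta$, relabeling as good the open vertices with $\hat\delta<\gamma$. For the indices above $i$, recurse with bounds $\alpha,\gamma$, relabeling as bad the open vertices with $\hat\delta\ge\gamma$. The monotonicity above shows that the new bounds are valid, and that the new labels are valid whenever the two bounds differ.

A call with $u$ open vertices takes time $O(k+ku)$. Each open vertex remains open in only one of the two recursive calls. So each of the $O(\log k)$ levels of recursion takes time $O(k^2)$.
\end{proof}

\subsection{A hierarchy of shared pivots}

Source components of the graphs $G_t-v$ can overlap without being nested when $t$ and $v$ vary. Nevertheless, four pivots are enough to divide them among smaller subproblems. The subproblems overlap, but the sum of their squared sizes decreases by a constant factor.

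\begin{lemma}
\label{lem:fields}
For any $p\in M$, we can construct in time $O(m^2\log m)$ a rooted tree whose nodes, called \emph{fields}, are pairs $(U,c)$ with $c\in U\subseteq M$ and $|U|\ge2$, with the following properties.
\begin{enumerate}
\item The root is $(M,p)$. The sets of the children of $(U,c)$ are subsets of $U-c$, and each vertex belongs to at most two of them.
\item The sum of $|U'|^2$ over the descendants $(U',c')$ of $(U,c)$ is $O(|U|^2)$.
\item Let $(U,c)$ be a field, let $v\in U$, and let $W\subseteq U-c$ be a source component of some $G_t-v$. Then $W$ is a strong component of $G_t[U-c]$, or $W\cup\{v\}$ is contained in the set of a child of $(U,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below the root, attach the tree that \cref{alg:fields} builds for $X=M-p$. Its first step follows a heavy path in the sense of Sleator and Tarjan~\cite{ST}.

\begin{algorithm}[H]
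\caption{Building the fields for a set $X$ of $k$ candidates}
\label{alg:fields}
\begin{enumerate}
\item In the cluster tree of $G[X]$, descend from the root, always to a largest child, until reaching a leaf $\{s\}$.
\item Compute a Dijkstra tree $T$ of paths from $s$ in $G[X]$. Find at most three vertices whose removal leaves components of $T$ with at most $k/4$ vertices each. Let $P=\{c_1,\dots,c_j\}$ consist of these vertices and $s$.
\item Create a chain of fields $(X,c_1)$, $(X-c_1,c_2)$, \dots, $(X\setminus\{c_1,\dots,c_{j-1}\},c_j)$, each the parent of the next.
\item Below the last of them, attach recursively built trees for these sets:
\begin{enumerate}
\item $K\setminus P$, for each maximal cluster $K$ of $G[X]$ that does not contain $s$;
\item the vertex set of each component of $T-P$.
\end{enumerate}
In steps 3 and 4, omit any set with fewer than two vertices.
\end{enumerate}
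\end{algorithm}

To find the vertices in step 2, repeatedly choose a deepest vertex whose remaining subtree has more than $k/4$ vertices, and cut off that subtree. This can happen at most three times.

Property 1 holds because the sets in step 4(a) are disjoint, as are those in step 4(b). Each cluster in step 4(a) is a sibling of a largest child, so it has at most $k/2$ vertices. The squared sizes of the sets in step 4 therefore sum to at most $k^2/2+k^2/4$. By induction, the squared sizes of all fields built for $X$ sum to at most $4k^2+16\cdot\frac34k^2=16k^2$. Each field in step 3 has size at least $\max\{2,k-3\}\ge 2k/5$, which gives property 2. The work outside the recursive calls is $O(k^2\log k)$, so the time bound follows as well.

For property 3, if $v=c$ then $W$ is a strong component of $G_t[U-c]$. Otherwise $W\cup\{v\}\subseteq U-c$. This settles the claim for the root and for all fields of a chain except the last. For the last, $U-c=X\setminus P$. Let $K$ be the strong component of $G_t[X]$ that contains $W$.

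If $v\notin K$, then $K$ is strongly connected in $G_t-v$, so $K=W$ and $W$ is a strong component of $G_t[X\setminus P]$. If $v\in K$ and $s\notin K$, then $W\cup\{v\}$ lies in one of the sets of step 4(a). Finally, if $s\in K$, then the paths of $T$ from $s$ to the vertices of $W$ lie in $G_t$. Every edge of $G_t$ entering $W$ comes from $v$, and $s\notin W$, so each vertex of $W$ has a parent in $W\cup\{v\}$. Thus $W\cup\{v\}$ is connected in $T-P$, and lies in one of the sets of step 4(b).
\end{proof}

We call $c$ the \emph{pivot} of the field $(U,c)$, and write $F_U$ for the function that \cref{lem:first} computes from $G[U]$ and $c$.

To prove that $y$ beats a pivot, we need both an early path from $y$ to the pivot and evidence that there is no equally early path back. The following records supply such evidence.

\begin{definition}
\label{def:records}
Each field $(U,c)$ stores triples $(v,y,t)$ of two kinds.
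\begin{itemize}
\item For each cluster $K$ of $G[U-c]$, choose an earliest edge $vy$ entering $K$ in $G$, and let $t$ be the earliest time of an edge entering $K$ in $G-v$. If $v\in U$, $\tau(vy)<t<\infty$, and $G_{t-1}[K]$ is strongly connected, store the \emph{cluster record} $(v,y,t)$, with a pointer to $K$.
\item For each $v\in U-c$, let $t=d_{G-v}(M\setminus U,c)$. If $t$ is finite and some $y\in U-v$ has $F_U(v,y)<t$, store the \emph{pivot record} $(v,y,t)$ for one such $y$.
\end{itemize}
The records \emph{visible} from a field are its own cluster records and all records of its proper descendants.
\end{definition}

Every record has $\tau(vy)<t$. For a cluster record, $K$ is a source component of $G_{t-1}-v$. For a pivot record, $y$ reaches the pivot in $G_{t-1}-v$, so no vertex outside its field reaches $y$ in that graph. Consequently, if $(v,y,t)$ is visible from $(U,c)$ and $v\ne c$, then
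\begin{equation}
\label{eq:sound}
v,y\in U-c\qquad\text{and}\qquad d_{G-v}(c,y)\ge t.
\end{equation}
Although a field stores only $O(|U|)$ records, the next lemma shows that there are enough of them.

\begin{lemma}
\label{lem:records}
Let $(U,c)$ be a field, let $v\in U$ and $t\ge1$, and let $W\subseteq U-c$ be a source component of $G_{t-1}-v$. Suppose that $G_{t-1}$ has an edge from $v$ into $W$, and that some vertex outside $U-c$ reaches $W$ in $G_t-v$. Then a record $(v,y,t)$ with $y\in W$ is visible from $(U,c)$.
\end{lemma}

\begin{proof}
We use induction on $|U|$. By the hypotheses, every earliest edge entering $W$ in $G$ comes from $v$, and the earliest edge entering $W$ in $G-v$ has time $t$. If $W$ is a strong component of $G_{t-1}[U-c]$, it therefore has a cluster record of the required form.

Otherwise, by \cref{lem:fields}, some child $(U',c')$ has $W\cup\{v\}\subseteq U'$. Since $U'\subseteq U-c$, a vertex outside $U'$ reaches $W$ in $G_t-v$. If $c'\notin W$, apply the induction hypothesis to the child; any record visible from it is visible from its parent.

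If $c'\in W$, then the vertices reaching $c'$ in $G_{t-1}-v$ are exactly those of $W$. Hence $d_{G-v}(M\setminus U',c')=t$. The assumed edge $vy$ into $W$ has $F_{U'}(v,y)<t$, and every $y$ satisfying this inequality belongs to $W$. So the child stores a pivot record of the required form.
\end{proof}

\subsection{Pivoting for all withdrawals at once}

For distinct candidates $v$ and $c$, define
\[
\lambda(v,c)=\max\bigl(\{0\}\cup\{d_{G-v}(c,y): y\text{ beats }c\text{ in }G-v\}\bigr).
\]
Thus $c$ is a winner of $G-v$ if and only if $\lambda(v,c)=0$. Our pivoting step aims to compute this one number for each withdrawal.

\begin{algorithm}[H]
\caption{Pivoting in a field $(U,c)$}
\label{alg:pivot}
\begin{enumerate}
\item For each $q\in U-c$, set $t_q=d_G(M\setminus(U-c),q)$.
\item Apply \cref{lem:deadline} to $G[U]$ and $c$ with these deadlines, obtaining $f$.
\item For each $v\in U-c$, let $\mu_U(v)$ be the maximum of $f(v)$ and of the times $t$ of the visible records $(v,y,t)$ that satisfy $F_U(v,y)<t$.
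\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:pivot}
Let $(U,c)$ be a field, let $v\in U-c$, and let $\lambda=\lambda(v,c)$. Then $\mu_U(v)\le\lambda$. Equality holds if $\lambda=0$, or if every vertex that reaches $c$ in $G_{\lambda-1}-v$ belongs to $U$.
\end{lemma}

\begin{proof}
Each record counted in step 3 satisfies $d_{G-v}(y,c)<t\le d_{G-v}(c,y)$, by \eqref{eq:sound}. So $y$ beats $c$ in $G-v$, and $t\le\lambda$. Similarly, each deadline counted in $f(v)$ satisfies $d_{G-v}(q,c)<t_q\le d_{G-v}(c,q)$, so $t_q\le\lambda$. This proves the inequality, and the equality when $\lambda=0$.

Now let $\lambda>0$ be attained by $y$, and assume the stated condition on $U$. Choose a source component $W$ of $G_{\lambda-1}-v$ that reaches $y$ in that graph. There, $y$ reaches $c$ and $c$ does not reach $y$. Hence each $q\in W$ satisfies $d_{G-v}(q,c)<\lambda\le d_{G-v}(c,q)$. In particular $q$ beats $c$, and the maximality of $\lambda$ gives $d_{G-v}(c,q)=\lambda$. By the condition on $U$, we have $W\subseteq U-c$, and
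\begin{equation}
\label{eq:inside}
d_{G[U]-v}(q,c)<\lambda\qquad\text{for all }q\in W.
\end{equation}

If $G_{\lambda-1}$ has an edge from $v$ into $W$, then \cref{lem:records} gives a visible record $(v,q,\lambda)$ with $q\in W$. By \eqref{eq:inside} it has $F_U(v,q)<\lambda$, so step 3 counts it. If there is no such edge, then no edge of $G_{\lambda-1}$ enters $W$ at all. Since $c$ reaches $W$ at time $\lambda$, each $q\in W$ has $t_q=\lambda$, and \eqref{eq:inside} gives $f(v)\ge\lambda$.
\end{proof}

\begin{lemma}
\label{lem:time}
There are $O(m^2)$ records in all. The records, and the functions $F_U$ and $\mu_U$ of all fields, can be computed in time $O(m^2\log m)$.
\end{lemma}

\begin{proof}
For each field $(U,c)$, construct the graph $G^U$ obtained from $G[U]$ by adding a vertex $o$ to represent $M\setminus U$. The edge from $o$ to $u\in U$ has the earliest time of an edge from $M\setminus U$ to $u$. No edges enter $o$, and at the root none leave it. The graph for a child $(U',c')$ can be built from $G^U$ in time $O(|U|\,|U'|)$, which totals $O(|U|^2)$ over the children.

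For $v\in U-c$ we have $d_{G-v}(M\setminus U,c)=d_{G^U-v}(o,c)$, as we may start any path at its last vertex outside $U$. So \cref{cor:pair,lem:first} give the pivot records. For the same reason, the deadlines $t_q$ are found by running Dijkstra's algorithm in $G^U$ from $o$ and from $c$.

For the cluster records, compute the cluster tree of $G[U-c]$. Working upward in this tree, find an earliest edge from each vertex of $G^U$ into each cluster not containing it, in total time $O(|U|^2)$. The record of a cluster, if any, can be read from these edges and its formation time in time $O(|U|)$.

Step 2 of \cref{alg:pivot} is covered by \cref{lem:deadline}. Step 3 takes one pass through the visible records, of which there are $O(|U|^2)$ by \cref{lem:fields}. Each field thus takes time $O(|U|^2\log|U|)$, and summing by \cref{lem:fields} proves both bounds.
\end{proof}

\subsection{The main algorithm}
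\label{sec:main}

In this subsection a tiebreak order has been fixed, so the edge times are distinct. Choose any root pivot $p$, and carry out the computations of \cref{lem:fields,lem:time}. Sort all records $(v,y,t)$ by the key $(v,t)$. Among records with the same key, put cluster records first, followed by pivot records in increasing order of the size of their field. Apply \cref{cor:clusters} to $G$, and to $G[U-c]$ for every field. At the root this gives the winner of $G-p$. Each other withdrawal is handled as follows.

\begin{algorithm}[H]
\caption{The winner after the withdrawal of $v\ne p$}
\label{alg:main}
\begin{enumerate}
\item Let $(U,c)$ be the root field.
\item Repeat the following steps:
\begin{enumerate}
\item Set $t=\mu_U(v)$. If $t=0$, return $c$.
\item Let $h$ be the head of the edge of time $t$. If the strong component $K$ of $h$ in $G_{t-1}$ does not contain $v$, return the winner of $G[K]$.
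\item If some cluster record has key $(v,t)$, return the winner of its cluster.
\item Otherwise, replace $(U,c)$ by a smallest field that stores a pivot record with key $(v,t)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:correct}
If the edge times are distinct, \cref{alg:main} returns the winner of $G-v$ after at most $m$ iterations.
\end{lemma}

\begin{proof}
Let $x$ be the winner of $G-v$, and let $W_0\subseteq W_1\subseteq\cdots$ be the sets of \cref{lem:chain} for $G-v$. We maintain the invariant that
\[
v\in U-c,\qquad\text{and}\qquad c\in W_i\subseteq U\text{ for some }i.
\]
It holds at the root, because $W_i=M-v$ for large $i$.

Assume the invariant, and let $j=d_{G-v}(c,x)\le i$ be the first index with $c\in W_j$. We claim that $\lambda(v,c)=j$. If $c=x$, both numbers are zero. Otherwise $x$ beats $c$, so $\lambda(v,c)\ge j$. At every time from $j$ onward, $c$ lies in a source component and so reaches every vertex that reaches it. Thus no $y$ that beats $c$ can have $d_{G-v}(c,y)>j$, proving the claim. If $j>0$, every vertex reaching $c$ in $G_{j-1}-v$ belongs to $W_j\subseteq U$. By \cref{lem:pivot}, step 2(a) sets $t=j$. If $t=0$ it correctly returns $c=x$.

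Suppose that $t>0$, and write $W=W_{t-1}$. Then $c\in W_t\setminus W$. By \cref{lem:chain}, $W$ is a source component of $G_{t-1}-v$, it contains $h$, and $x$ is the winner of $G[W]$.

If the component $K$ in step 2(b) does not contain $v$, then it is also the strong component of $h$ in $G_{t-1}-v$. So $K=W$ and the answer is correct. If step 2(c) finds a record, its cluster is a source component of $G_{t-1}-v$ entered by the edge of time $t$. This cluster contains $h$, so it equals $W$, and again the answer is correct.

It remains to consider step 2(d). Here $v$ reaches $h$ in $G_{t-1}$. Since $W$ is a source component of $G_{t-1}-v$, there is an edge of $G_{t-1}$ from $v$ into $W$. Moreover $W\subseteq U-c$, and $c$ reaches $W$ in $G_t-v$. By \cref{lem:records} there is a record with key $(v,t)$, and since step 2(c) did not return, all such records are pivot records. So step 2(d) finds a field $(U',c')$, and $v\in U'-c'$.

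By the definition of a pivot record, $d_{G-v}(M\setminus U',c')=t$. Take a simple path in $G_t-v$ from outside $U'$ to $c'$. It must use the unique edge of time $t$. Its part up to $h$ shows that a vertex outside $U'$ reaches $W$ in $G_t-v$. Its part after $h$ shows that every vertex of $W$ reaches $c'$ in $G_{t-1}-v$, and therefore $W\subseteq U'$. If $c'\notin W$, then \cref{lem:records} gives a record with key $(v,t)$ visible from $(U',c')$. This is not a cluster record, so it is a pivot record of a smaller field, contrary to our choice. Hence $c'\in W_{t-1}\subseteq U'$, which restores the invariant.

Finally, $d_{G-v}(c',x)<t=d_{G-v}(c,x)$, so no candidate serves as the pivot twice.
\end{proof}

\begin{theorem}
\label{thm:main}
Given a weighted complete directed graph $G$ on $m$ candidates and a tiebreak order on its edges, the Schulze winners of all $m$ graphs $G-v$ under that order can be found deterministically in total time $O(m^2\log m)$. Each reported candidate is also a winner of its graph for the original weights.
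\end{theorem}

\begin{proof}
Correctness follows from \cref{lem:correct} and the remark after \cref{lem:schulze}. The preprocessing takes time $O(m^2\log m)$ by \cref{cor:clusters,lem:fields,lem:time}. In each iteration of \cref{alg:main}, the test in step 2(b) is whether $\sigma_G(h,v)\ge t$, and steps 2(c) and 2(d) need one binary search among the records. Thus an iteration takes time $O(\log m)$. Locating $K$ in the cluster tree takes time $O(m)$ and is needed only on returning. Each withdrawal therefore takes time $O(m\log m)$.
\end{proof}

The preprocessing also finds the winner of $G$ itself. The spoilers under the chosen tiebreak order are the other candidates $v$ for which $G-v$ has a different winner.

\subsection{One candidate, without tiebreaking}

When margins are tied, we can still determine exactly how each withdrawal affects one chosen candidate, such as the original winner.

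\begin{theorem}
\label{thm:designated}
Let $G$ be a complete directed graph on $m$ candidates with arbitrary weights, and let $p$ be one designated candidate. In deterministic total time $O(m^2\log m)$ we can decide, for every $v\ne p$, whether $p$ is the only winner of $G-v$, one of several winners, or not a winner.
\end{theorem}

\begin{proof}
Use $p$ as the root pivot, and leave equal times equal. The condition of \cref{lem:pivot} always holds at the root, so $p$ is a winner of $G-v$ if and only if $\mu_M(v)=0$.

Suppose that $p$ is a winner of $G-v$. By \cref{lem:schulze}, it is the only winner exactly when it beats every other candidate. We claim that this fails if and only if one of the following holds at the root:
\begin{itemize}
\item some visible record $(v,y,t)$ has $F_M(v,y)\le t$;
\item some $q\notin\{p,v\}$ has $d_{G-v}(q,p)\le t_q$.
\end{itemize}
In the first case $p$ does not beat $y$, by \eqref{eq:sound}. In the second it does not beat $q$, since $t_q\le d_{G-v}(p,q)$.

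Conversely, suppose that $y\ne p$ has $d_{G-v}(y,p)\le d_{G-v}(p,y)=t$. Choose a source component $W$ of $G_{t-1}-v$ that reaches $y$ in that graph. Then $p\notin W$, and each $q\in W$ has $d_{G-v}(q,p)\le t\le d_{G-v}(p,q)$. As $p$ is a winner, both inequalities are equalities. If $G_{t-1}$ has an edge from $v$ into $W$, then \cref{lem:records} gives a record satisfying the first condition. Otherwise each $q\in W$ has $t_q=t$, and satisfies the second.

One pass through the records tests the first condition for all $v$. One application of \cref{lem:deadline}, with deadlines $t_q+1$, tests the second.
\end{proof}

\section{Barriers to extension}
\label{sec:barriers}

\cref{thm:main} reports one winner for each withdrawal of one candidate. In this section we show that three ways of asking for more would each detect triangles in an undirected graph with $k$ vertices, using an election with $O(k)$ candidates. No algorithm for triangle detection with time $k^{2+o(1)}$ is known. The fastest methods use matrix multiplication, for which a recent preprint gives exponent at most $9/4$~\cite{OAI}. Moreover, a combinatorial algorithm with time $O(k^{3-\varepsilon})$, for some $\varepsilon>0$, would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication~\cite{VW}.

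The three reductions share one construction. It attaches successive batches of edges to successive vertices of a path, a device familiar from conditional lower bounds for partially dynamic graph problems, such as the one for dominators in~\cite{GHIKP}.

\begin{example}
\label{ex:gadget}
Let $\Gamma$ be a simple undirected graph on $\{1,\dots,k\}$, and write $i\sim j$ for adjacency. Create candidates $z$ and $v_1,\dots,v_{k+1}$, and candidates $a_i,b_i,q_i$ for $1\le i\le k$. Specify the following edges:
\begin{itemize}
\item at time $1$, the cycle $v_1\to v_2\to\dots\to v_{k+1}\to z\to v_1$, the edges from $z$ to every $a_j$ and every $b_j$, and the edges $a_jb_\ell$ for $j\sim\ell$;
\item at time $2i$, for $1\le i\le k$, the edges $q_ia_j$ for $j\sim i$, and the edges $b_\ell v_{i+1}$ for $\ell\sim i$.
\end{itemize}
Each reduction will add edges of time at most $2k+1$, all leaving $z$ or new candidates $u_i$. No edge will be specified together with its reverse. Give a specified edge of time $t$ the margin $2(2k+2-t)$, give its reverse the negated margin, and give all other edges margin zero. We may regard the unspecified edges as arriving at time $2k+2$ or later. The resulting graph $G$ has at most $5k+2$ vertices and can be built in time $O(k^2)$. Its margins are even and antisymmetric, so it is the weighted majority graph of an election by McGarvey's construction~\cite{McG}.
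\end{example}

\begin{lemma}
\label{lem:gadget}
Let $H$ be $G-v_i$ or, if $u_i$ is present, $G-v_i-u_i$. If $i$ belongs to a triangle of $\Gamma$, then $d_H(q_i,v_{i+1})=d_H(q_i,z)=2i$. Otherwise both values are at least $2i+2$.
\end{lemma}

\begin{proof}
Let $R=\{v_{i+1},\dots,v_{k+1},z\}$, and consider a path from $q_i$ in $H_{2i+1}$. Between its start and its first vertex in $R$, it can visit only candidates $a_j$ and $b_\ell$ and the candidates $v_1,\dots,v_{i-1}$. These last candidates are a dead end, because $v_i$ has withdrawn. So the path can enter $R$ only as $q_i\to a_j\to b_\ell\to v_{i+1}$, with $i\sim j\sim\ell\sim i$. Such a path exists exactly when $i$ is in a triangle, and its latest edges have time $2i$. From $v_{i+1}$, edges of time $1$ lead to $z$.
\end{proof}

\subsection{All tied winners}

\cref{thm:designated} follows the same candidate through all withdrawals. Allowing the candidate to depend on the withdrawal is already enough to detect triangles.

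\begin{theorem}
\label{thm:ties}
Triangle detection on $k$ vertices reduces, in time $O(k^2)$, to listing all winners of every graph $G-v$, without tiebreaking, for one weighted majority graph $G$ with $O(k)$ candidates.
\end{theorem}

\begin{proof}
Add to \cref{ex:gadget} an edge $zq_i$ of time $2i$ for each $i$. In $G-v_i$, candidate $v_{i+1}$ reaches $q_i$ at time $2i$. If $i$ is in no triangle, then $v_{i+1}$ beats $q_i$ by \cref{lem:gadget}.

If $i$ is in a triangle, then at time $2i$ candidate $q_i$ reaches everyone except the candidates $q_j$ with $j>i$, and nobody else reaches $q_i$ earlier. Each such $q_j$ is isolated until time $2j$, when $q_i$ reaches it. So nobody beats $q_i$. Thus $q_i$ is a winner of $G-v_i$ if and only if $i$ is in a triangle.
\end{proof}

\subsection{Complete rankings}

The other two reductions use only strict comparisons between path strengths. They therefore remain valid if we scale the margins and perturb them to distinct even values, preserving antisymmetry and the order of unequal margins.

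\begin{theorem}
\label{thm:rankings}
Triangle detection on $k$ vertices reduces, in time $O(k^2)$, to finding a linear extension of the Schulze order of every graph $G-v$, for one weighted majority graph $G$ with $O(k)$ candidates and distinct margins.
\end{theorem}

\begin{proof}
For each $i$, add to \cref{ex:gadget} a candidate $u_i$, edges $zu_i$ and $zq_i$ of time $1$, and an edge $u_iv_{i+1}$ of time $2i+1$. In $G-v_i$, candidate $u_i$ first reaches $q_i$ at time $2i+1$. The only specified edge entering $u_i$ comes from $z$. So by \cref{lem:gadget}, $q_i$ reaches $u_i$ at time $2i$ if $i$ is in a triangle, and not before time $2i+2$ otherwise. In the first case $q_i$ beats $u_i$, and in the second $u_i$ beats $q_i$. Any linear extension distinguishes the two cases.
\end{proof}

\subsection{Double withdrawals}

Applying \cref{thm:main} to each graph $G-u$ finds a winner after every double withdrawal in time $O(m^3\log m)$, which is still $O(m\log m)$ per election. Achieving this rate for a list of only $m$ pairs would again detect triangles.

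\begin{theorem}
\label{thm:pairs}
Triangle detection on $k$ vertices reduces, in time $O(k^2)$, to finding the winners of $G-u-v$ for $k$ given pairs $\{u,v\}$, in one weighted majority graph $G$ with $O(k)$ candidates and distinct margins.
\end{theorem}

\begin{proof}
For each $i$, add to \cref{ex:gadget} a candidate $u_i$, edges $zu_i$ and $u_iq_i$ of time $1$, and an edge $zq_i$ of time $2i+1$. In $G-u_i-v_i$, candidate $v_{i+1}$ reaches everyone except $q_i$ at time $1$, and no edge of time $1$ enters it. So it beats all the other candidates, with the possible exception of $q_i$. It first reaches $q_i$ at time $2i+1$. By \cref{lem:gadget}, $q_i$ beats $v_{i+1}$ if $i$ is in a triangle, and $v_{i+1}$ beats $q_i$ otherwise. By transitivity, the winner is $q_i$ in the first case and $v_{i+1}$ in the second.
\end{proof}

\section{Conclusions}

For any fixed tiebreak order, the Schulze winners after all $m$ single withdrawals can be computed from the weighted majority graph in deterministic time $O(m^2\log m)$. This is faster by a factor of $m$ than running the algorithm of~\cite{AEH} once for each withdrawal. A similar bound for all tied winners, for complete rankings, or for a list of $m$ double withdrawals would give a near-quadratic algorithm for triangle detection.

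We do not know whether the logarithmic factor can be removed. It would also be interesting to handle sparse graphs in time nearly linear in their number of edges; our hierarchy relies on the sum of squared sizes decreasing, and does not give such a bound. Finally, the reduction for rankings compares candidates far from the top of the Schulze order. It leaves open how quickly one can find both the winner and a runner-up after each withdrawal.

\end{document}
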